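\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\EE}{\mathscr{E}}
\begin{document}
\title{Global maximum principle for discrete-time robust stochastic optimal control with nonconvex control domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a global maximum principle for discrete-time robust stochastic control problems whose control domains need not be convex. A single worst-case prior gives a first-order condition almost surely and a global minimum condition outside the atoms of the filtration. This contains He's maximum principle under weaker assumptions, and a limiting form holds for an arbitrary set of priors. The global condition can fail on any given atom. For every noise law and every finite number of models, we determine the largest possible size of this failure up to universal constants. We also give sufficient conditions without convexity and characterize the optimal portfolios of a robust investment problem with nonconvex constraints.
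\end{abstract}

\section{Introduction}
The stochastic maximum principle, which goes back to Kushner \cite{K} and Bismut \cite{B}, has a local and a global form. The local form is a variational inequality for the gradient of the Hamiltonian on a convex control domain. The global form compares the optimal action with every other action. For controlled diffusions, Peng \cite{P} obtained it for general domains by varying the control on short time intervals.

In discrete time there are no short time intervals. Even for deterministic systems, the global form requires some convexity (see Halkin \cite{Ha} and Tamminen \cite{T}), and without it one looks for approximate versions (see Mordukhovich \cite{Mo}). For discrete-time stochastic maximum principles we refer to \cite{LZ,WZ,HJL}.

Suppose now that the coefficients depend on a parameter $\gamma$, whose law is only known to lie in a set $\Lambda$, and that the controller minimizes the worst expected cost. In continuous time, Vinter \cite{V} treated deterministic minimax problems, and Hu and Wang \cite{HW} treated stochastic ones with a convex control domain. Regime switching and second-order conditions were added in \cite{HWX} and \cite{Ji}. The closest work to ours is that of He \cite{He}, who considered the discrete-time system \eqref{state} below. For convex domains $U_k$ and a convex, weakly compact set $\Lambda$, the main theorem of \cite{He} provides a worst-case prior $\lambda^*$ such that
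\begin{equation}\label{He}
\int_\Gamma\big\langle \nabla_u\HH_\gamma(k,x_\gamma^*(k),u^*(k),P_\gamma(k),Q_\gamma(k)),\,v-u^*(k)\big\rangle\,\lambda^*(d\gamma)\ge0\quad\text{a.s.},\qquad v\in U_k.
\end{equation}
More recently, Li and Zhou \cite{LiZ} proved strong duality for Markov decision processes with a static unknown parameter when relaxed strategies are allowed. They also showed by an example that it fails for pure strategies.

In this paper we keep the ordinary controls of \cite{He} and determine to what extent a global principle holds. With one model, Bellman's principle allows us to compare actions separately on each event. With several models it does not, because an improvement in one model may be a loss in another. We therefore mix finitely many competing controls on events of small probability, in proportions that are almost the same in all models. This is possible outside the atoms of the filtration. On the atoms we move the value of the control slightly, and we treat both variations in one finite-dimensional problem, so that they share the same prior.

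The results are the following.
\begin{enumerate}
\item For closed or convex control domains, one worst-case prior gives a normal cone inclusion, which is \eqref{He} in the convex case. Outside the atoms, the same prior gives a global minimum condition and makes the whole remaining control Bayes optimal (Theorem \ref{MP}). If the first noise variable has no atoms, this covers every time $k\ge1$. Only second moments are needed.
\item Under the equicontinuity assumption of \cite{He}, a limiting form holds with no compactness of $\Lambda$ and no continuity in $\gamma$ (Corollary \ref{noncompact}).
\item The global condition can fail on any prescribed atom. With $M$ models and bounded costs, its worst defect is of the exact order of an explicit function of $M$ and the masses of the atoms (Theorem \ref{defect}). On a symmetric binomial tree, the order at time $k$ is $2^{-k}\sqrt M$ for $2\le M\le 2^k$.
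\item Once the values on the atoms are fixed, the Bayes condition is necessary and sufficient for optimality, without any convexity (Theorem \ref{suff}).
\end{enumerate}

Several ideas come from elsewhere. The removal of randomization by Lyapunov's theorem is due to Dvoretzky, Wald and Wolfowitz \cite{DWW}; see Feinberg and Piunovskiy \cite{FP} for nonatomic decision processes. The excess term in our minimum condition is a discrete analogue of the remainder used for jump diffusions by Ma, Meng and Tang \cite{MMT}, who build on Peng's random cost field \cite{P2}. Duality gaps were bounded by the Shapley--Folkman lemma in \cite{AE,UB}, and this method gives $2^{-k}M$ on the binomial tree. For atoms of equal mass, a rounding error of order $\sqrt M$ times that mass follows from the colorful version of Spencer's theorem \cite{Sp} proved by Ambrus and Bozzai \cite{AB}. We need a version for unequal masses, which is proved in the appendix.

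Section 2 contains the setting and two preliminary lemmas. Section 3 gives the necessary conditions, their sharpness and the sufficient conditions. Section 4 treats the investment problem.

\subsubsection*{Notation.}
Let $\mathcal T=\{0,\dots,N-1\}$, and let $B(1),\dots,B(N)$ be independent, square integrable and $\R^d$-valued. We realize them as the coordinates of $\Omega=(\R^d)^N$ and put $\F_k=\sigma(B(1),\dots,B(k))$. The conditional expectation $\E_k$ given $\F_k$ always means integration in the last $N-k$ coordinates.

The \emph{atoms} of $\F_k$ are the events $\{B(1)=z_1,\dots,B(k)=z_k\}$ of positive probability, and $\Omega$ is the only atom of $\F_0$. Let $\tau$ be the first $k$ such that the value of $B(k)$ is not an atom of its law, with $\tau=\infty$ if there is none. Then
\[
D_k:=\{\tau\le k\}
\]
is the complement of the union of the atoms of $\F_k$. If the law of $B(1)$ has no atoms, then $D_k=\Omega$ for all $k\ge1$.

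Each $U_k\subset\R^m$ is a nonempty Borel set which is \emph{closed or convex}, and $V_k$ is its convex hull. Fix $q\ge2$. The set $\UU$ of admissible controls consists of the adapted processes with $u(k)\in U_k$ and $\E|u(k)|^q<\infty$ for $k\in\mathcal T$.

For $z\in Z\subset\R^p$, the regular normal cone $\widehat N_Z(z)$ consists of the vectors $g$ with $\langle g,z'-z\rangle\le o(|z'-z|)$ as $z'\to z$ in $Z$. The limiting normal cone $N_Z(z)$ consists of the limits of vectors $g_j\in\widehat N_Z(z_j)$ with $z_j\to z$ in $Z$. It is closed, and for convex $Z$ it is the normal cone of convex analysis. The normal cone of a product of closed sets is the product of the normal cones \cite[Chapter 6]{RW}.

We write $\Sigma_r$ for the simplex of probability vectors $(\theta_0,\dots,\theta_r)$ and $|\cdot|_\infty$ for the maximum norm. Gradients are column vectors. Positive constants $c,C$ may vary between occurrences.

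\section{Problem formulation}
Let $\Gamma$ be a Polish space. Probability measures on $\Gamma$ are called priors and carry the weak topology. Under the model $\gamma\in\Gamma$, the state follows
\begin{equation}\label{state}
\begin{cases}
x_\gamma(k+1)=F_\gamma(k,x_\gamma(k),u(k)),\qquad x_\gamma(0)=x_0\in\R^n,\\
F_\gamma(k,x,v):=b_\gamma(k,x,v)+\sigma_\gamma(k,x,v)B(k+1).
\end{cases}
\end{equation}
The realized cost and its average under a prior $\lambda$ are
\[
\xi_\gamma(u)=\sum_{k=0}^{N-1}f_\gamma(k,x_\gamma(k),u(k))+\phi_\gamma(x_\gamma(N)),\qquad \xi_\lambda(u)=\int_\Gamma\xi_\gamma(u)\,\lambda(d\gamma).
\]
In general, a subscript $\lambda$ in place of $\gamma$ denotes integration against $\lambda$. We set
\[
y(\lambda,u)=\E[\xi_\lambda(u)],\qquad J(u)=\sup_{\lambda\in\Lambda}y(\lambda,u),\qquad \Lambda^u=\{\lambda\in\Lambda:y(\lambda,u)=J(u)\}.
\]

The coefficients at time $k$ are defined for $(x,v)\in\R^n\times V_k$. They may depend on $\omega$ in an $\F_k$-measurable way, and $\phi$ may be $\F_N$-measurable. On a convex set which is not open, a continuous derivative of $\chi$ means a continuous function $\partial\chi$ such that
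\begin{equation}\label{C1}
\chi(z')-\chi(z)=\int_0^1\partial\chi(z+t(z'-z))(z'-z)\,dt.
\end{equation}
Except in Corollary \ref{noncompact}, we assume the following.
\begin{description}
\item[(A1)] The functions $b,\sigma,f,\phi$ are continuous in $(\gamma,x,v)$, with $|b|+|\sigma|\le L(1+|x|+|v|)$, $|f|\le L(1+|x|+|v|)^2$ and $|\phi|\le L(1+|x|)^2$.
\item[(A2)] They have derivatives in $(x,v)$ which are continuous in $(\gamma,x,v)$. Moreover, $|\partial_xb|+|\partial_x\sigma|\le L$ and $|\nabla\phi|\le L(1+|x|)$, and the other derivatives are bounded by $L(1+|x|+|v|)$.
\item[(A3)] $\Lambda$ is a nonempty, convex and compact set of priors.
\end{description}
These conditions follow from (H1)--(H5) of \cite{He} and the bound $\sup_\gamma|\phi_\gamma(0)|<\infty$, which is used tacitly in \cite[Lemma 2.2]{He}. The uniform moduli of continuity in (H3) and (H4) are not needed, nor is the local compactness of $\Gamma$.

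For an adapted process $u$ with $u(k)\in V_k$, define $\zeta^u_\gamma(N)=\nabla\phi_\gamma(x_\gamma(N))$ and
\begin{equation}\label{zeta}
\zeta^u_\gamma(k)=\nabla_xf_\gamma+(\partial_xF_\gamma)^\top\zeta^u_\gamma(k+1),\qquad g^u_\gamma(k)=\nabla_uf_\gamma+(\partial_uF_\gamma)^\top\zeta^u_\gamma(k+1),
\end{equation}
with the derivatives evaluated at $(k,x_\gamma(k),u(k))$. For fixed $\omega$, the cost $\xi_\gamma(u)$ depends on $u$ only through the vector $(u(k)(\omega))_{k\in\mathcal T}$. By the chain rule, $g^u_\gamma(k)$ is its gradient in the $k$-th entry.

The first lemma gives pathwise bounds that are uniform in $\gamma$. Independence is used as in \cite{HJL,He}.

\begin{lemma}\label{env}
Let $\bar u$ be a nonnegative, adapted and square integrable process. There is an integrable random variable $\Xi$ such that
\[
|\xi_\gamma(u)|+|g^u_\gamma(k)|+(1+|x_\gamma(k)|+\bar u(k))(1+|B(k+1)|)\,|\zeta^u_\gamma(k+1)|\le\Xi
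\]
for all $\gamma$, all $k\in\mathcal T$ and all adapted $u$ with $u(j)\in V_j$ and $|u(j)|\le\bar u(j)$. Moreover, for $u\in\UU$ the map $\lambda\mapsto\xi_\lambda(u)\in L^1$ is continuous, and $\Lambda^u$ is nonempty and compact.
\end{lemma}
\begin{proof}
Put $\bar u(N)=0$, $Y(0)=1+|x_0|+\bar u(0)$ and
\[
Y(k+1)=1+LY(k)(1+|B(k+1)|)+\bar u(k+1).
\]
By induction, $Y$ is adapted and square integrable, and $1+|x_\gamma(k)|+\bar u(k)\le Y(k)$. Iterating \eqref{zeta} gives
\[
|\zeta^u_\gamma(k+1)|\le C\sum_{j=k+1}^NY(j)\prod_{i=k+2}^j(1+|B(i)|).
\]
Since $|\partial_uF_\gamma|\le CY(k)(1+|B(k+1)|)$, we may take
\[
\Xi=C\sum_{0\le k\le j\le N}Y(j)\cdot\Big(Y(k)\prod_{i=k+1}^j(1+|B(i)|)\Big).
\]
The factor in parentheses is square integrable by independence, so $\Xi\in L^1$.

For each $\omega$, the function $\gamma\mapsto\xi_\gamma(u)$ is continuous and bounded by $\Xi$. Hence $\lambda_j\to\lambda$ implies $\xi_{\lambda_j}(u)\to\xi_\lambda(u)$ pointwise, and in $L^1$ by dominated convergence. The last assertion follows from (A3).
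\end{proof}

All these quantities are continuous in $\gamma$ and measurable in $\omega$. They are therefore jointly measurable, and Fubini's theorem applies.

We shall use Lyapunov's theorem in the following form \cite{Hal}. If $\eta$ is an integrable random vector and $S\in\F_k$, then $\{\E[\eta I_O]:O\in\F_k,\ O\subset S\}$ is compact, and it is convex when $S\subset D_k$.

\begin{lemma}\label{part}
Let $S\in\F_k$ with $S\subset D_k$, and let $\Lambda'$ be a compact set of priors. Given $v_0,\dots,v_r\in\UU$, $\theta\in\Sigma_r$ and $\varepsilon>0$, there is a partition of $S$ into $O_0,\dots,O_r\in\F_k$ such that $\PP(O_l)=\theta_l\PP(S)$ and
\[
\big|\E[\xi_\lambda(v_l)(I_{O_l}-\theta_lI_S)]\big|\le\varepsilon,\qquad\lambda\in\Lambda',\quad 0\le l\le r.
\]
\end{lemma}
\begin{proof}
By Lemma \ref{env}, the set $\{\xi_\lambda(v_l):\lambda\in\Lambda',\ l\le r\}$ is compact in $L^1$. Let the components of $\eta$ be the constant $1$ and a finite $\varepsilon$-net of this set. Repeated use of Lyapunov's theorem gives a partition with $\E[\eta I_{O_l}]=\theta_l\E[\eta I_S]$. The estimate follows because $|I_{O_l}-\theta_lI_S|\le1$.
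\end{proof}

The problem to be studied is
\[
\text{minimize }J(u)\text{ over }u\in\UU.\tag{$\star$}
\]
A control $u^*$ is \emph{optimal} if it solves $(\star)$, and \emph{locally optimal} if it minimizes $J$ on an $L^q$-neighborhood of $u^*$ in $\UU$. Its state is denoted by $x^*_\gamma$.

\section{The global maximum principle}
We use two classes of competing controls:
\begin{align*}
\UU[u]&=\{v\in\UU: v(k)=u(k)\text{ on }\Omega\setminus D_k\text{ for all }k\in\mathcal T\},\\
\UU_k&=\{v\in\UU: v(j)=u^*(j)\text{ for all }j<k\}.
\end{align*}
Thus the controls in $\UU[u]$ agree with $u$ on all atoms, that is, strictly before time $\tau$.

\subsection{Variation along an optimal pair}
We first show that convex combinations of costs within a class $\UU[u]$ can almost be realized by admissible controls.

\begin{lemma}\label{mix}
Let $v_0\in\UU$, $v_1,\dots,v_r\in\UU[v_0]$, $\theta\in\Sigma_r$ and $\varepsilon>0$. There is $u\in\UU[v_0]$ whose path at each $\omega$ is that of one of the $v_l$, such that $\PP(u\ne v_0)\le1-\theta_0$ and
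\[
\sup_{\lambda\in\Lambda}\Big|y(\lambda,u)-\sum_{l=0}^r\theta_l\,y(\lambda,v_l)\Big|\le\varepsilon.
\]
\end{lemma}
\begin{proof}
For $1\le k\le N-1$, apply Lemma \ref{part} to $S=\{\tau=k\}$ with error $\varepsilon/(N(r+1))$, and call the resulting sets $O_{k,l}$. Let $u=v_l$ on $\bigcup_kO_{k,l}$. On $\{\tau\ge N\}$ all the $v_l$ coincide, and we let $u=v_0$ there. Since the $v_l(j)$ coincide on $\{\tau>j\}$,
\[
u(j)=v_0(j)I_{\{\tau>j\}}+\sum_{k\le j}\sum_lv_l(j)I_{O_{k,l}}.
\]
Thus $u$ is adapted and belongs to $\UU[v_0]$. On $O_{k,l}$ we have $\xi_\lambda(u)=\xi_\lambda(v_l)$, and summation over $k$ and $l$ gives both estimates.
\end{proof}

The next lemma is a standard multiplier rule of variational analysis (compare \cite[Chapter 10]{RW}). We include a proof because the functions are not defined on an open set.

\begin{lemma}\label{fermat}
Let $Z\subset V\subset\R^p$, with $Z$ closed and $V$ convex. Let $\Phi:\Lambda\times V\to\R$ and its gradient $\nabla\Phi$ in $z$ be jointly continuous and affine in $\lambda$. If $z^*$ is a local minimizer of $\max_\lambda\Phi(\lambda,\cdot)$ on $Z$, then some maximizer $\lambda$ of $\Phi(\cdot,z^*)$ satisfies $-\nabla\Phi(\lambda,z^*)\in N_Z(z^*)$.
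\end{lemma}
\begin{proof}
Let $G$ be the set of vectors $\nabla\Phi(\lambda,z^*)$ with $\lambda$ a maximizer of $\Phi(\cdot,z^*)$. It is compact and convex. For $z\in Z$ near $z^*$, let $\lambda_z$ maximize $\Phi(\cdot,z)$. For some $z'$ between $z^*$ and $z$,
\[
0\le\Phi(\lambda_z,z)-\Phi(\lambda_z,z^*)=\langle\nabla\Phi(\lambda_z,z'),z-z^*\rangle.
\]
As $z\to z^*$, every cluster point of $\lambda_z$ maximizes $\Phi(\cdot,z^*)$, so the distance from $\nabla\Phi(\lambda_z,z')$ to $G$ tends to zero. Let $G_\varepsilon$ be the closed $2\varepsilon$-neighborhood of $G$. There is then a closed ball $K$ centered at $z^*$ such that
\[
h(z):=\max_{g\in G_\varepsilon}\langle g,z-z^*\rangle\ge\varepsilon|z-z^*|,\qquad z\in Z\cap K.
\]

For $t>0$ put $h_t(z)=\max_{g\in G_\varepsilon}(\langle g,z-z^*\rangle-t|g|^2/2)$. This function is differentiable, and its gradient is the projection of $(z-z^*)/t$ onto $G_\varepsilon$. Also $|h_t-h|\le Ct$. Hence the minimizers $z_t$ of $h_t$ on $Z\cap K$ tend to $z^*$ as $t\to0$, and $-\nabla h_t(z_t)\in\widehat N_Z(z_t)$ for small $t$. Passing to a subsequence, we see that $-G_\varepsilon$ meets $N_Z(z^*)$. This cone is closed, so we may let $\varepsilon\to0$.
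\end{proof}

\begin{theorem}[Variational inequality]\label{VI}
Let $u^*$ be locally optimal. There is $\lambda^*\in\Lambda^{u^*}$ such that
\begin{equation}\label{VI1}
y(\lambda^*,v)\ge y(\lambda^*,u^*)\qquad\text{for all }v\in\UU[u^*],
\end{equation}
and, for every $k\in\mathcal T$ and every atom $A$ of $\F_k$,
\begin{equation}\label{VI2}
-\E\big[g^{u^*}_{\lambda^*}(k)I_A\big]\in N_{U_k}\big(u^*(k)|_A\big).
\end{equation}
\end{theorem}
\begin{proof}
{\bf Step 1: (Finitely many variations)} Let $v_0=u^*$, and take $v_1,\dots,v_r\in\UU[u^*]$. Take also finitely many distinct pairs $(k_i,A_i)$, where $A_i$ is an atom of $\F_{k_i}$, and let $a_i^*$ be the value of $u^*(k_i)$ on $A_i$. If $U_{k_i}$ is closed, let $K_i=U_{k_i}$. Otherwise let $K_i$ be any convex polytope with $a_i^*\in K_i\subset U_{k_i}$.

For $a=(a_i)\in\prod_iV_{k_i}$, let $v_l^a$ be obtained from $v_l$ by giving $v_l(k_i)$ the value $a_i$ on $A_i$ for each $i$. Define
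\[
\Phi(\lambda,a,\theta)=\sum_{l=0}^r\theta_l\,y(\lambda,v_l^a),\qquad\theta\in\Sigma_r.
\]
By Lemma \ref{env} we may differentiate under the integrals:
\[
\nabla_{a_i}\Phi=\sum_l\theta_l\,\E\big[g_\lambda^{v_l^a}(k_i)I_{A_i}\big],\qquad\partial_{\theta_l}\Phi=y(\lambda,v_l^a).
\]
By the same lemma, $\E[\xi_\gamma(v_l^a)]$ and $\E[g_\gamma^{v_l^a}(k_i)I_{A_i}]$ are continuous in $(\gamma,a)$, and they are bounded when $a$ is bounded. Since $(\lambda,a)\mapsto\lambda\otimes\delta_a$ is weakly continuous, $\Phi$ and $\nabla\Phi$ are jointly continuous. They are affine in $\lambda$.

Let $Z=\prod_iK_i\times\Sigma_r$ and $z^*=(a^*,(1,0,\dots,0))$. For $(a,\theta)\in Z$, the controls $v_l^a$ are admissible and belong to $\UU[v_0^a]$. Let $u$ be the control that Lemma \ref{mix} associates with them. Since $v_l^a-v_0^a=v_l-u^*$,
\[
\|u-u^*\|_{L^q}\le C|a-a^*|+\sum_l\big\|(v_l-u^*)I_{\{u\ne v_0^a\}}\big\|_{L^q},\qquad\PP(u\ne v_0^a)\le1-\theta_0.
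\]
This norm tends to zero as $(a,\theta)\to z^*$, uniformly in the parameter $\varepsilon$ of Lemma \ref{mix}. On a neighborhood of $z^*$ in $Z$ that does not depend on $\varepsilon$, we therefore have
\[
\max_\lambda\Phi(\lambda,a,\theta)\ge J(u)-\varepsilon\ge J(u^*)-\varepsilon=\max_\lambda\Phi(\lambda,z^*)-\varepsilon.
\]
Let $\varepsilon\to0$ and apply Lemma \ref{fermat}. We obtain $\lambda\in\Lambda^{u^*}$ such that
\begin{equation}\label{finite}
y(\lambda,v_l)\ge y(\lambda,u^*)\quad\text{for all }l,\qquad-\E\big[g_\lambda^{u^*}(k_i)I_{A_i}\big]\in N_{K_i}(a_i^*)\quad\text{for all }i.
\end{equation}

{\bf Step 2: (A common prior)} Each single condition of the form \eqref{finite} defines a closed subset of the compact set $\Lambda^{u^*}$. By Step 1, any finitely many of these subsets intersect. Here, if several polytopes occur for the same pair, we use the convex hull of their union, whose normal cone is smaller. Hence some $\lambda^*$ satisfies all the conditions. This gives \eqref{VI1}, and it gives \eqref{VI2} for closed $U_k$. If $U_k$ is convex and not closed, then \eqref{VI2} follows by taking as polytopes all segments from $u^*(k)|_A$ to points of $U_k$.
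\end{proof}

\subsection{Adjoint equations and necessary conditions for optimality}
As in \cite{He}, the Hamiltonian is
\[
\HH_\gamma(k,x,v,P,Q)=f_\gamma(k,x,v)+\langle P,b_\gamma(k,x,v)\rangle+\sum_{i=1}^d\langle Q^i,\sigma^i_\gamma(k,x,v)\rangle.
\]
Write $\zeta_\gamma=\zeta_\gamma^{u^*}$ and define
\[
P_\gamma(k)=\E_k[\zeta_\gamma(k+1)],\qquad Q_\gamma(k)=\E_k[\zeta_\gamma(k+1)B(k+1)^\top].
\]
We abbreviate $\HH_\gamma(k,x^*_\gamma(k),v,P_\gamma(k),Q_\gamma(k))$ to $\HH_\gamma(k,v)$, and we denote the gradients of the Hamiltonian at $v=u^*(k)$ by $\nabla_x\HH^*_\gamma(k)$ and $\nabla_u\HH^*_\gamma(k)$. By \eqref{zeta},
\begin{equation}\label{dual}
\nabla_x\HH^*_\gamma(k)=\E_k[\zeta_\gamma(k)],\qquad\nabla_u\HH^*_\gamma(k)=\E_k[g^{u^*}_\gamma(k)].
\end{equation}
With the convention $\nabla_x\HH^*_\gamma(N)=\nabla\phi_\gamma(x^*_\gamma(N))$, the pair $(P_\gamma,Q_\gamma)$ thus solves the adjoint equation of \cite{He}:
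\[
P_\gamma(k)=\E_k[\nabla_x\HH^*_\gamma(k+1)],\qquad Q_\gamma(k)=\E_k[\nabla_x\HH^*_\gamma(k+1)B(k+1)^\top].
\]

A change of action moves the next state by an amount that need not be small, so one more term is required. Define the realized cost-to-go under $u^*$ by
\[
W_\gamma(N,x)=\phi_\gamma(x),\qquad W_\gamma(k,x)=f_\gamma(k,x,u^*(k))+W_\gamma\big(k+1,F_\gamma(k,x,u^*(k))\big).
\]
Its gradient at $x_\gamma^*(k)$ is $\zeta_\gamma(k)$. With $\delta=F_\gamma(k,x^*_\gamma(k),v)-x^*_\gamma(k+1)$, the \emph{excess} is
\[
\EE_\gamma(k,v)=\E_k\big[W_\gamma(k+1,x^*_\gamma(k+1)+\delta)-W_\gamma(k+1,x^*_\gamma(k+1))-\langle\zeta_\gamma(k+1),\delta\rangle\big].
\]
Let $u^{k,v}$ be $u^*$ with its $k$-th entry replaced by the constant $v\in V_k$. The definitions give
\begin{equation}\label{increment}
\Delta_\gamma(k,v):=\HH_\gamma(k,v)-\HH_\gamma(k,u^*(k))+\EE_\gamma(k,v)=\E_k\big[\xi_\gamma(u^{k,v})-\xi_\gamma(u^*)\big].
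\end{equation}
To justify the conditional expectations, apply Lemma \ref{env} with $\bar u=|u^*|+R$ for $R=1,2,\dots$, and call the bounds $\Xi_R$. Outside one null set, all the $\E_k\Xi_R$ are finite. There the above expressions are defined for all $(\gamma,v)$, and they are bounded and continuous in $\gamma$. By dominated convergence and \eqref{dual}, the function $\Delta_\lambda(k,\cdot)$ is continuously differentiable on $V_k$, and
\begin{equation}\label{grad}
\Delta_\lambda(k,u^*(k))=0,\qquad\nabla_v\Delta_\lambda(k,u^*(k))=\nabla_u\HH^*_\lambda(k).
\end{equation}

We can now state the main result.

\begin{theorem}[Global maximum principle]\label{MP}
Assume (A1)--(A3), and let $u^*$ be locally optimal for $(\star)$. There is one prior $\lambda^*\in\Lambda^{u^*}$ such that the following statements hold for every $k\in\mathcal T$.
\begin{description}
\item[(i)] Almost surely,
\[
-\int_\Gamma\nabla_u\HH^*_\gamma(k)\,\lambda^*(d\gamma)\in N_{U_k}(u^*(k)).
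\]
\item[(ii)] Almost surely on $D_k$,
\[
\int_\Gamma\HH_\gamma(k,u^*(k))\,\lambda^*(d\gamma)=\min_{v\in U_k}\int_\Gamma\big[\HH_\gamma(k,v)+\EE_\gamma(k,v)\big]\lambda^*(d\gamma).
\]
\item[(iii)] For every $u\in\UU_k$, we have $\E_k[\xi_{\lambda^*}(u^*)]\le\E_k[\xi_{\lambda^*}(u)]$ almost surely on $D_k$.
\end{description}
\end{theorem}
\begin{proof}
Take $\lambda^*$ from Theorem \ref{VI}. Let $u\in\UU_k$ and $O\in\F_k$ with $O\subset D_k$. The control $uI_O+u^*I_{O^c}$ is admissible. It belongs to $\UU[u^*]$, because $D_k\subset D_j$ for $j\ge k$. By \eqref{VI1},
\[
\E\big[(\xi_{\lambda^*}(u)-\xi_{\lambda^*}(u^*))I_O\big]\ge0.
\]
Since $O$ is arbitrary, (iii) follows.

Apply (iii) to $u^{k,v}$ for $v$ in a countable dense subset of $U_k$. By \eqref{increment} and continuity in $v$, almost surely on $D_k$ we have $\Delta_{\lambda^*}(k,v)\ge0$ for all $v\in U_k$. This is (ii).

On $D_k$, statement (ii) and \eqref{grad} give (i), even with the regular normal cone. On each atom of $\F_k$, statement (i) follows from \eqref{VI2} and \eqref{dual}.
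\end{proof}

\begin{remark}
For convex $U_k$, statement (i) is \eqref{He}. Statements (ii) and (iii) are additional information in that case too.

Suppose that $b$ and $\sigma$ are affine in $x$. If $f$ and $\phi$ are concave in $x$, then $\EE_\gamma\le0$, so on $D_k$ the averaged Hamiltonian itself is minimized by $u^*(k)$. If $f$ and $\phi$ are quadratic in $x$, then $\EE_\gamma(k,v)=\frac12\E_k[\delta^\top\Pi_\gamma(k+1)\delta]$, where
\[
\Pi_\gamma(N)=\partial_{xx}\phi_\gamma,\qquad\Pi_\gamma(k)=\partial_{xx}f_\gamma+(\partial_xF_\gamma)^\top\Pi_\gamma(k+1)\,\partial_xF_\gamma
\]
along $u^*$. In this case (ii) is an exact discrete analogue of Peng's condition.

In general the excess cannot be omitted. Take one model, $N=2$, standard normal noise, $U_1=[-1,1]$, $x(2)=u(1)B(2)$ and the cost $2x(2)^2-u(1)^2$. Then $u^*(1)=0$ is optimal, but $\HH(1,v)=-v^2$.
\end{remark}

Theorem \ref{MP} does not use the equicontinuity assumption (H3) of \cite{He}. If that assumption is kept, then (H4) and (H5) can be dropped instead. A worst-case prior may then fail to exist, so the conclusion concerns a maximizing sequence.

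\begin{corollary}\label{noncompact}
Let $\Gamma$ be any measurable space and $\Lambda$ any nonempty set of probability measures on it. Suppose that the coefficients and their derivatives are deterministic, are measurable in $\gamma$, and satisfy the bounds in (A1) and (A2). Suppose also that the derivatives are uniformly continuous in $(x,v)$ on bounded sets, uniformly in $\gamma$.

If $u^*$ is locally optimal, there are $\lambda_j$ in the convex hull of $\Lambda$ with $y(\lambda_j,u^*)\to J(u^*)$, such that the integrals against $\lambda_j$ of the quantities in (i)--(iii) converge almost surely and their limits satisfy (i)--(iii).
\end{corollary}
\begin{proof}
The coefficients and their derivatives extend continuously to $\R^n\times\overline{V_k}$. Let $\iota(\gamma)$ be the tuple of all these functions, regarded as a point of the Polish space of such tuples with locally uniform convergence. The Borel $\sigma$-field of this space is generated by the evaluations, so $\iota$ is measurable. By the Arzel\`a--Ascoli theorem, the closure $\widehat\Gamma$ of $\iota(\Gamma)$ is compact.

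The growth bounds and the identity \eqref{C1} pass to locally uniform limits, and evaluation is jointly continuous. Hence the models indexed by $\widehat\Gamma$ satisfy (A1) and (A2). The closed convex hull $\widehat\Lambda$ of the image measures $\lambda\circ\iota^{-1}$, $\lambda\in\Lambda$, satisfies (A3). It defines the same functional $J$, because $y(\cdot,u)$ is continuous and affine.

Theorem \ref{MP} gives $\lambda^*\in\widehat\Lambda$. Choose $\lambda_j$ in the convex hull of $\Lambda$ with $\lambda_j\circ\iota^{-1}\to\lambda^*$. The integrands in (i)--(iii) are almost surely bounded and continuous on $\widehat\Gamma$, so the integrals converge to those for $\lambda^*$.
\end{proof}

\subsection{The minimum condition in the presence of atoms}
We now ask how far (ii) can be from holding on all of $\Omega$. For $\lambda\in\Lambda$, define the \emph{defect}
\[
\mathfrak d_k(\lambda)=\big[J(u^*)-y(\lambda,u^*)\big]+\E\Big[\sup_{v\in U_k}\big(-\Delta_\lambda(k,v)\big)\Big].
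\]
Both terms are nonnegative. Thus $\mathfrak d_k(\lambda)=0$ exactly when $\lambda$ is a worst-case prior and the minimum condition at time $k$ holds almost surely.

For an integer $M\ge2$ and a sequence $w_1\ge w_2\ge\dots\ge0$, put $s=\lfloor\log_2M\rfloor$ and
\begin{equation}\label{Theta}
\Theta_M(w)=\sum_{i\le s}w_i+\max_{s<\nu\le M}\Big(\log\frac{eM}{\nu}\sum_{s<i\le\nu}w_i^2\Big)^{1/2}.
\end{equation}
Finite sequences are extended by zeros. In this subsection and in the appendix, the constants $c$ and $C$ are universal.

\begin{lemma}\label{round}
For $1\le i\le I$, let $c_{i0},\dots,c_{ir}\in\R^M$ satisfy $|c_{il}|_\infty\le w_i$, and let $(\theta_{il})_l\in\Sigma_r$. There are indices $l(i)$ such that
\[
\Big|\sum_ic_{i,l(i)}-\sum_{i,l}\theta_{il}c_{il}\Big|_\infty\le C\,\Theta_M(w).
\]
\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

We also need the minimax theorem \cite{Fan}: if $\mathcal C$ is a nonempty convex set of continuous affine functions on the compact convex set $\Lambda$, then
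\begin{equation}\label{minimax}
\inf_{h\in\mathcal C}\max_{\lambda\in\Lambda}h(\lambda)=\max_{\lambda\in\Lambda}\inf_{h\in\mathcal C}h(\lambda).
\end{equation}

\begin{theorem}[Sharp order of the defect]\label{defect}
Fix the law of the noise, $k\in\mathcal T$ and $M\ge2$. Let $p_1\ge p_2\ge\dots$ be the probabilities of the atoms of $\F_k$.
\begin{description}
\item[(a)] Suppose that $\Lambda$ is contained in the convex hull of $M$ priors $\mu_1,\dots,\mu_M$, and let $u^*$ be optimal. Let $A_1,A_2,\dots$ be an enumeration of the atoms of $\F_k$, and let $w$ be a nonincreasing sequence such that
\[
\big|\E[(\xi_{\mu_\rho}(u)-\xi_{\mu_\rho}(u^*))I_{A_i}]\big|\le w_i\qquad\text{for all }\rho,\ i\text{ and }u\in\UU_k.
\]
Then some $\lambda\in\Lambda$ satisfies
\begin{equation}\label{upper}
\max_{j\ge k}\mathfrak d_j(\lambda)\le J(u^*)-\inf_{u\in\UU_k}y(\lambda,u)\le C\,\Theta_M(w).
\end{equation}
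In particular, if $|\xi_\gamma(u)|\le K$ for all $\gamma$ and $u$, the bound is $CK\Theta_M(p)$.
\item[(b)] There is a problem with $M$ models, convex control domains and $|\xi_\gamma(u)|\le2$, satisfying (H1)--(H5) of \cite{He}, which has an optimal control such that
\[
\mathfrak d_k(\lambda)\ge c\,\Theta_M(p)\qquad\text{for every }\lambda\in\Lambda.
\]
\item[(c)] For each atom $A$ of $\F_k$, there is a problem of the same kind with two models and an optimal control for which the minimum condition in (ii) fails on $A$ for every worst-case prior.
\end{description}
\end{theorem}
\begin{proof}
{\bf Step 1: (The upper bound)} Fix $j\ge k$ and a dense sequence in $U_j$. Replace $u^*(j)$ by the first minimizer of $\Delta_\lambda(j,\cdot)$ among $u^*(j)$ and the first $r$ points of the sequence. The resulting control lies in $\UU_k$. By \eqref{increment} and monotone convergence as $r\to\infty$, we obtain the first inequality in \eqref{upper} for every $\lambda$.

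Next let $v_0,\dots,v_r\in\UU_k$, $\theta\in\Sigma_r$ and $\varepsilon>0$. Pasting the $v_l$ along an $\F_k$-measurable partition gives an element $u$ of $\UU_k$. We choose the partition as follows.
\begin{itemize}
\item On $D_k$, use Lemma \ref{part} with $\Lambda'=\{\mu_1,\dots,\mu_M\}$ and error $\varepsilon/(r+1)$.
\item On $\bigcup_{i>I}A_i$, use $v_0$. Here $I$ is so large that each $|\xi_{\mu_\rho}(v_l)|$ has integral at most $\varepsilon$ over this set.
\item On $A_i$ with $i\le I$, use $v_{l(i)}$, where $l(i)$ is given by Lemma \ref{round} for $\theta_{il}=\theta_l$ and
\[
c_{il}=\big(\E[(\xi_{\mu_\rho}(v_l)-\xi_{\mu_\rho}(u^*))I_{A_i}]\big)_{\rho\le M}.
\]
\end{itemize}
Then $|y(\lambda,u)-\sum_l\theta_ly(\lambda,v_l)|\le C\Theta_M(w)+3\varepsilon$ for $\lambda=\mu_1,\dots,\mu_M$, and hence for all $\lambda\in\Lambda$. Since $J(u)\ge J(u^*)$ and $\varepsilon$ is arbitrary,
\[
\max_{\lambda\in\Lambda}\sum_l\theta_l\,y(\lambda,v_l)\ge J(u^*)-C\Theta_M(w).
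\]
Apply \eqref{minimax} to the convex hull of $\{y(\cdot,v):v\in\UU_k\}$. This proves \eqref{upper}. For bounded costs we may take $w_i=2Kp_i$.

{\bf Step 2: (A family of examples)} Let $\Gamma=\{1,\dots,M\}$, let $\Lambda$ contain all priors, and let $U_j=[-1,1]$. Take $n=dN$, $x_0=0$ and $b(j,x,v)=x$. Let $\sigma(j)$ be the constant matrix that puts $B(j+1)$ into the $(j+1)$-th block. Then $x(k)=(B(1),\dots,B(k),0,\dots,0)$. All costs are zero except
\[
f_\gamma(k,x,v)=\chi_\gamma(x)v+1-v^2,
\]
where $\chi_\gamma$ is smooth with compact support and $|\chi_\gamma|\le1$. These problems satisfy (H1)--(H5), and $|\xi_\gamma(u)|\le2$.

Since $1-|v|\le1-v^2$, replacing $u(k)$ by its sign, with $\operatorname{sgn}0=1$, increases no $\xi_\gamma$. The compactness part of Lyapunov's theorem therefore gives an optimal control with $u^*(k)\in\{-1,1\}$. Moreover $\min_vf_\lambda(k,x,v)\le-|\chi_\lambda(x)|\le0$, so for every $\lambda$,
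\begin{equation}\label{lower1}
\mathfrak d_k(\lambda)=J(u^*)-\E\Big[\min_vf_\lambda(k,x(k),v)\Big]\ge J(u^*)=\max_\gamma\E[\chi_\gamma(x(k))u^*(k)].
\end{equation}

To prove (c), let $z$ be the value of $x(k)$ on $A$. Take $\chi_1=-\chi_2=\chi$, where $0\le\chi\le1$, $\chi(z)=1$, and the support is so small that $\eta:=\E[\chi(x(k))I_{A^c}]<\PP(A)$. Every control with values $\pm1$ has cost at least $\PP(A)-\eta>0$, with equality for $u^*(k)=2I_A-1$. The only worst-case prior of this optimal control is the point mass at $\gamma=1$, and $\Delta_1(k,-1)=-2$ on $A$.

For (b), let $(\epsilon_{\gamma i})$ be an $M\times\nu$ matrix of signs, and let $z_i$ be the value of $x(k)$ on the atom of mass $p_i$. Take $\chi_\gamma=\sum_{i\le\nu}\epsilon_{\gamma i}\chi^i$, where the functions $0\le\chi^i\le1$ have disjoint supports and $\chi^i(z_i)=1$. Terms with $p_i=0$ are omitted. For any $\eta>0$, sufficiently small supports make the right side of \eqref{lower1} at least $\mathcal D-\eta$, where
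\[
\mathcal D=\min_{a\in\{-1,1\}^\nu}\ \max_\gamma\ \sum_{i\le\nu}\epsilon_{\gamma i}p_ia_i.
\]
It remains to find a matrix with $\mathcal D\ge c\Theta_M(p)$.

{\bf Step 3: (Choice of the matrix)} Since $2^s\le M$, we may take $\nu=s$ and let the rows contain all sign patterns. This gives $\mathcal D=\sum_{i\le s}p_i$.

Now let $s<\nu\le M/11$ and $t=\lfloor\log_{11}(M/\nu)\rfloor$. Then $1\le t\le s$ and $\log(eM/\nu)\le6t$. We use a grouping argument in the spirit of \cite{MS}. Split $\{1,\dots,\nu\}$ into the $t$ residue classes modulo $t$, and let $R_j^2$ be the sum of $p_i^2$ over the $j$-th class. Since $p$ is nonincreasing, $tR_j^2\ge\sum_{s<i\le\nu}p_i^2$.

Choose the entries of the matrix as independent uniform signs, and fix $a$. In a given row, the sum of $\epsilon_{\gamma i}p_ia_i$ over the $j$-th class is symmetric, with variance $R_j^2$ and fourth moment at most $3R_j^4$. By the Paley--Zygmund inequality, it is at least $R_j/2$ with probability at least $3/32>1/11$. This happens in all classes with probability at least $11^{-t}\ge\nu/M$. The probability that some $a$ has no such row is at most $2^\nu(1-\nu/M)^M\le(2/e)^\nu<1$. Hence some matrix satisfies
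\[
\mathcal D\ge\frac12\sum_jR_j\ge\frac12\Big(t\sum_{s<i\le\nu}p_i^2\Big)^{1/2}\ge c\Big(\log\frac{eM}\nu\sum_{s<i\le\nu}p_i^2\Big)^{1/2}.
\]

Finally, if $\nu>M/11$, then $\log(eM/\nu)<4$. Put $\nu'=\max(1,\lfloor M/11\rfloor)$. Since $M\le22\nu'$,
\[
\sum_{i\le M}p_i^2\le22\sum_{i\le\nu'}p_i^2\le22\Big(\sum_{i\le s}p_i\Big)^2+22\sum_{s<i\le\nu'}p_i^2.
\]
These values of $\nu$ in \eqref{Theta} are thus controlled by the terms already treated. The best of the above matrices proves (b).
\end{proof}

\begin{remark}
Part (c) shows that the set $D_k$ in Theorem \ref{MP} cannot be enlarged, for any noise law. The prior in (a) is only nearly worst-case, and it need not be the prior of Theorem \ref{MP}.

We always have $\Theta_M(p)\le3\sqrt M\,p_1$, and $p_1$ is the product of the largest point masses of $B(1),\dots,B(k)$. For identically distributed nonconstant noise, the bound therefore decays geometrically in $k$. On a symmetric binomial tree with $2^k\ge M$, the choice $\nu=M$ in \eqref{Theta} shows that $\Theta_M(p)$ is of order $2^{-k}\sqrt M$.
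\end{remark}

\subsection{Sufficient conditions for optimality}
The sufficient condition of \cite{He} requires a convex Hamiltonian and a convex terminal cost. Once the values of the control on the atoms are fixed, no such assumption is needed.

\begin{theorem}\label{suff}
For $u^*\in\UU$, the following statements are equivalent:
\begin{description}
\item[(a)] $u^*$ minimizes $J$ on $\UU[u^*]$;
\item[(b)] $u^*$ minimizes $J$ on an $L^q$-neighborhood of $u^*$ in $\UU[u^*]$;
\item[(c)] some $\lambda^*\in\Lambda^{u^*}$ satisfies (iii) of Theorem \ref{MP} for every $k$.
\end{description}
If the law of $B(1)$ has no atoms, then $u^*$ is optimal for $(\star)$ if and only if (c) holds and $u^*(0)$ minimizes over $U_0$ the function
\[
\mathcal V(a)=\max_{\lambda\in\Lambda}\ \inf_{u\in\UU,\ u(0)=a}y(\lambda,u).
\]
\end{theorem}
\begin{proof}
Clearly (a) implies (b). If no atoms are selected in the proof of Theorem \ref{VI}, that proof uses only (b) and gives \eqref{VI1}. As in Theorem \ref{MP}, this implies (c).

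Assume (c), and let $v\in\UU[u^*]$. On $\{\tau=k\}$, the control $v$ coincides with the element of $\UU_k$ that follows $v$ from time $k$ on. This event belongs to $\F_k$ and is contained in $D_k$, so (iii) gives
\[
\E\big[(\xi_{\lambda^*}(v)-\xi_{\lambda^*}(u^*))I_{\{\tau=k\}}\big]\ge0,\qquad1\le k\le N-1.
\]
On $\{\tau\ge N\}$ the two controls agree. Hence $J(v)\ge y(\lambda^*,v)\ge y(\lambda^*,u^*)=J(u^*)$, which is (a).

If the law of $B(1)$ has no atoms, the classes $\UU[u]$ are the sets $\{v\in\UU:v(0)=a\}$ with $a\in U_0$. By Lemma \ref{mix} and \eqref{minimax}, the infimum of $J$ on such a set is $\mathcal V(a)$. The last assertion follows.
\end{proof}

\section{Discrete-time robust investment problem with nonconvex constraints}
We return to the market of \cite[Section 4]{He}, now with arbitrary closed sets $U_k$ of portfolios. Examples are minimum position sizes, a grid of permitted amounts, and a bound on the number of stocks held. Let $\E[B(k)]=0$. The wealth and the realized cost are
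\begin{align*}
x_\gamma(k+1)&=(1+e(k))x_\gamma(k)+\mathbb A_\gamma(k)^\top u(k)+u(k)^\top\beta_\gamma(k)B(k+1),\\
\xi_\gamma(u)&=\frac12\sum_{k=0}^{N-1}|u(k)-\Psi(k)|^2_{\mathbb G_\gamma(k)}-\mathbb H_\gamma x_\gamma(N),
\end{align*}
where $|v|_{\mathbb G}^2=v^\top\mathbb Gv$. The interest rate $e(k)$ and the weight $\mathbb H_\gamma>0$ are deterministic. The excess return $\mathbb A_\gamma(k)$, the volatility $\beta_\gamma(k)$, the benchmark $\Psi(k)$ and the symmetric, uniformly positive definite matrix $\mathbb G_\gamma(k)$ are $\F_k$-measurable. All data are bounded and continuous in $\gamma$, and $\Lambda$ satisfies (A3).

Put $\pi_k=\prod_{i=k+1}^{N-1}(1+e(i))$. Then $P_\gamma(k)=-\mathbb H_\gamma\pi_k$ and $Q_\gamma(k)=0$. Also $\EE_\gamma=0$, because $W_\gamma$ is affine in $x$. The portfolio found in \cite{He} for the unconstrained problem with two models has the form
\[
\hat u^\lambda(k)=\Psi(k)+\pi_k\,\mathbb G_\lambda(k)^{-1}\int_\Gamma\mathbb H_\gamma\mathbb A_\gamma(k)\,\lambda(d\gamma).
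\]

\begin{theorem}\label{invest}
Suppose that the law of $B(1)$ has no atoms. If $u^*$ is locally optimal, there is $\lambda^*\in\Lambda^{u^*}$ such that
\begin{equation}\label{proj}
u^*(k)\in\operatorname*{arg\,min}_{v\in U_k}\big|v-\hat u^{\lambda^*}(k)\big|_{\mathbb G_{\lambda^*}(k)}\quad\text{a.s.},\qquad1\le k\le N-1.
\end{equation}
If the initial portfolio is prescribed, that is, $U_0=\{a\}$, then this condition is also sufficient for optimality.
\end{theorem}
\begin{proof}
Completing the square shows that $\HH_\lambda(k,v)-\frac12|v-\hat u^\lambda(k)|^2_{\mathbb G_\lambda(k)}$ does not depend on $v$. Thus \eqref{proj} is statement (ii) of Theorem \ref{MP}.

Conversely, solving the wealth equation and completing the same squares gives
\[
y(\lambda,u)=y_0(\lambda)+\frac12\sum_{k=0}^{N-1}\E\big|u(k)-\hat u^\lambda(k)\big|^2_{\mathbb G_\lambda(k)},
\]
where $y_0(\lambda)$ does not depend on $u$. If $U_0=\{a\}$, then \eqref{proj} yields $J(u)\ge y(\lambda^*,u)\ge y(\lambda^*,u^*)=J(u^*)$ for all $u\in\UU$.
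\end{proof}

For example, let $N=2$, $m=1$, $U_0=\{0\}$ and $U_1=\{v:|v|\ge1\}$. Take $\mathbb G=\mathbb H=1$ and $\Psi=0$, and allow all priors on two models with $\mathbb A_1(1)=-\mathbb A_2(1)=1/2$. For the portfolio $u(1)=1$, the worst-case prior is the point mass at the second model. The first-order condition (i) holds, but \eqref{proj} rejects this portfolio, since $\hat u^\lambda(1)=-1/2$. A portfolio taking each of the values $\pm1$ with probability $1/2$ has the uniform prior as a worst-case prior and satisfies \eqref{proj} for it. It is therefore optimal.

\appendix
\section*{Appendix: The proof of Lemma \ref{round}}
Put $h(a)=(a\log(eM/a))^{1/2}$ and $h(0)=0$. This function is increasing and concave on $[0,M]$. Spencer's theorem \cite{Sp} and the rounding theorem of Lov\'asz, Spencer and Vesztergombi \cite{LSV} give the following statement:
\begin{equation}\label{Spencer}
\begin{gathered}
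\text{if }a\le M,\ c_1,\dots,c_a\in[-1,1]^M\text{ and }z\in[-1,1]^a,\\
\text{then there are signs }\epsilon_i\text{ with }\Big|\sum_i(\epsilon_i-z_i)c_i\Big|_\infty\le Ch(a).
\end{gathered}
\end{equation}
Step 1 below uses a continuous version of the walk of Lovett and Meka \cite{LM}, with an energy estimate in the spirit of \cite{BDG}. Step 2 combines the Shapley--Folkman reduction with the binary rounding of \cite{LSV}.

\medskip
\begin{proof}[Proof of Lemma \ref{round}]
{\bf Step 1: (Choice of signs)} Let $1\le r\le M$ and $c_1,\dots,c_r\in\R^M$, with $|c_i|_\infty\le\alpha_i$ for a nonincreasing sequence $\alpha$. Suppose that $\kappa>0$ satisfies
\begin{equation}\label{kappa}
\alpha_1\log(eM)\le\kappa,\qquad\log\frac{eM}\nu\sum_{i\le\nu}\alpha_i^2\le\kappa^2\quad(1\le\nu\le r).
\end{equation}
We claim that $|\sum_i\epsilon_ic_i|_\infty\le C\kappa$ for some signs $\epsilon_i$.

For $j\ge0$ with $2^j\le r$, put
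\[
\mathcal I_j=\{i\le r:2^j\le i<2^{j+1}\},\qquad\bar\alpha_j=\alpha_{2^j},\qquad\ell_j=\log(eM/2^j).
\]
We run a continuous process $z\in[-1,1]^r$ from $0$, in stages $j=0,1,\dots$. Let $S=\sum_iz_ic_i$. A row $\rho\le M$ is \emph{frozen} if $|S_\rho|=24\kappa$. In stage $j$, a coordinate $i$ is \emph{free} if $i\in\mathcal I_j$ and $|z_i|<1$. Let $a$ be the number of free coordinates and $a'$ the number of frozen rows.

As long as $a>2a'$, let $dz=\mathsf P\,d\mathcal W$. Here $\mathcal W$ is a standard Brownian motion in $\R^r$, and $\mathsf P$ is the orthogonal projection onto the vectors that are supported on the free coordinates and leave the frozen rows unchanged. Thus $\operatorname{tr}\mathsf P\ge a-a'>a/2$. We update $\mathsf P$ whenever a coordinate reaches $\pm1$ or a row freezes. There are at most $r+M$ such times. Each waiting time is almost surely finite, because Brownian motion in a nonzero subspace leaves every bounded set.

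Stage $j$ ends at the first time $T_j$ at which $a\le2a'$. Let $a_j$ be the number of coordinates of $\mathcal I_j$ that are still free at that time. Frozen rows never move again, so $|S|_\infty\le24\kappa$ throughout.

Let $\mathcal Z=\sum_j\bar\alpha_j^2\sum_{i\in\mathcal I_j}z_i^2$. Up to time $T_j$, monotonicity of $\alpha$ and \eqref{kappa} give
\begin{equation}\label{energy}
0\le\mathcal Z\le\sum_{j'\le j}2^{j'}\bar\alpha_{j'}^2\le2\sum_{i\le2^j}\alpha_i^2\le2\kappa^2/\ell_j.
\end{equation}
Fix a row $\rho$ and a real $\beta$ with $|\beta|\alpha_1\le1/8$. In any stage $j'$, the process $\beta S_\rho-4\beta^2\mathcal Z$ has drift
\[
-4\beta^2\bar\alpha_{j'}^2\operatorname{tr}\mathsf P\le-2\beta^2\bar\alpha_{j'}^2a,
\]
and its quadratic variation grows at a rate of at most
\[
a\big(|\beta|\bar\alpha_{j'}+8\beta^2\bar\alpha_{j'}^2\big)^2\le4\beta^2\bar\alpha_{j'}^2a.
\]
By It\^o's formula, $\exp(\beta S_\rho-4\beta^2\mathcal Z)$ is a bounded supermartingale starting at $1$.

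Take $\beta=\pm\ell_j/(8\kappa)$, which is allowed by \eqref{kappa}. If row $\rho$ is frozen at time $T_j$, then for one of the two signs the exponent is at least $3\ell_j-\ell_j/8\ge2\ell_j$, by \eqref{energy}. This event thus has probability at most $2e^{-2\ell_j}$. Since $a_j\le2a'$ at time $T_j$,
\[
\E[a_j]\le4Me^{-2\ell_j}\le4^j/M.
\]

After the last stage, round the remaining coordinates of each block by \eqref{Spencer}. The resulting signs satisfy
\[
\Big|\sum_i\epsilon_ic_i\Big|_\infty\le24\kappa+C\sum_j\bar\alpha_jh(a_j).
\]
We have $h(4^j/M)^2\le2\ell_j4^j/M$, and $2^j\bar\alpha_j^2\ell_j\le\kappa^2$ by \eqref{kappa}. Jensen's inequality gives
\[
\E\sum_j\bar\alpha_jh(a_j)\le\sum_j\bar\alpha_jh(4^j/M)\le\kappa\sum_{j:\,2^j\le M}\big(2^{j+1}/M\big)^{1/2}\le C\kappa.
\]
Some realization therefore proves the claim.

{\bf Step 2: (Rounding the weights)} Write $\Theta=\Theta_M(w)$. If $\Theta=0$, all the vectors vanish, so assume $\Theta>0$. For $i\le s$, choose $l(i)$ arbitrarily. This causes an error of at most $2\Theta$. From now on only indices $i>s$ are considered.

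The nonnegative arrays $\theta'$ with $\sum_l\theta'_{il}=1$ and $\sum_{i,l}\theta'_{il}c_{il}=\sum_{i,l}\theta_{il}c_{il}$ form a nonempty polytope. Replace $\theta$ by a vertex of it. A vertex has no more positive entries than there are equations. If $r_i$ is the number of positive entries with first index $i$, then $\sum_i(r_i-1)\le M$. At the price of a further error $\Theta$, and without enlarging the supports, we may assume that all $\theta_{il}$ are multiples of $2^{-t}$ for some large integer $t$.

We now reduce $t\ge1$ by one. For each $i$, the number of indices $l$ for which $2^t\theta_{il}$ is odd is even, and it is at most $\min(r_i,2^t)$. Arrange these indices in pairs $(l,l')$. Attach to each pair the vector $(c_{il}-c_{il'})/2$ and the bound $w_i$. There are at most $\sum_i(r_i-1)\le M$ pairs, and at most $2^t$ of them belong to the same $i$. If there are no pairs, nothing needs to be done.

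Otherwise let $\alpha_1\ge\alpha_2\ge\dots$ be the attached bounds. Since $\log(eM)\le3s$ and $sw_s\le\Theta$, we have $\alpha_1\log(eM)\le3\Theta$ and, for $\nu$ up to the number of pairs,
\[
\log\frac{eM}\nu\sum_{i\le\nu}\alpha_i^2\le2^t\log\frac{eM}\nu\sum_{s<i\le s+\nu}w_i^2\le2^t\log\frac{eM}\nu\Big(\sum_{s<i\le\nu}w_i^2+sw_s^2\Big)\le4\cdot2^t\,\Theta^2.
\]
Thus \eqref{kappa} holds with $\kappa=3\cdot2^{t/2}\Theta$.

Take the signs from Step 1, and transfer the mass $2^{-t}$ within each pair in the direction given by its sign. The new weights are probability vectors with entries in $2^{-(t-1)}\mathbb Z$, and their supports are no larger than before. The sum $\sum_{i,l}\theta_{il}c_{il}$ changes by at most $2^{1-t}C\kappa\le C2^{-t/2}\Theta$ in the maximum norm.

Repeat this until $t=0$. For each $i$ there is then one index $l(i)$ with weight one, and the total error is at most $3\Theta+C\Theta\sum_{t\ge1}2^{-t/2}\le C\Theta$.
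\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AB} G. Ambrus, R. Bozzai, Colorful vector balancing, arXiv:2302.10865.
\bibitem{AE} J.-P. Aubin, I. Ekeland, Estimates of the duality gap in nonconvex optimization, Math. Oper. Res. 1 (1976), 225--245.
\bibitem{BDG} N. Bansal, D. Dadush, S. Garg, An algorithm for Koml\'os conjecture matching Banaszczyk's bound, SIAM J. Comput. 48 (2019), 534--553.
\bibitem{B} J.-M. Bismut, An introductory approach to duality in optimal stochastic control, SIAM Rev. 20 (1978), 62--78.
\bibitem{DWW} A. Dvoretzky, A. Wald, J. Wolfowitz, Elimination of randomization in certain statistical decision procedures and zero-sum two-person games, Ann. Math. Statist. 22 (1951), 1--21.
\bibitem{Fan} K. Fan, Minimax theorems, Proc. Nat. Acad. Sci. USA 39 (1953), 42--47.
\bibitem{FP} E. A. Feinberg, A. B. Piunovskiy, Nonatomic total rewards Markov decision processes with multiple criteria, J. Math. Anal. Appl. 273 (2002), 93--111.
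\bibitem{Ha} H. Halkin, A maximum principle of the Pontryagin type for systems described by nonlinear difference equations, SIAM J. Control 4 (1966), 90--111.
\bibitem{Hal} P. R. Halmos, The range of a vector measure, Bull. Amer. Math. Soc. 54 (1948), 416--421.
\bibitem{HWX} T. Hao, J. Wen, J. Xiong, Maximum principle of stochastic optimal control problems with model uncertainty, arXiv:2309.10454.
\bibitem{He} W. He, Maximum principle for discrete-time robust stochastic optimal control problem, arXiv:2508.17249.
\bibitem{HJL} M. Hu, S. Ji, X. Li, Maximum principle for discrete-time stochastic optimal control problem under distribution uncertainty, arXiv:2206.12846.
\bibitem{HW} M. Hu, F. Wang, Maximum principle for stochastic recursive optimal control problem under model uncertainty, SIAM J. Control Optim. 58 (2020), 1341--1370.
\bibitem{Ji} G. Jing, Robust pointwise second order necessary conditions for singular stochastic optimal control with model uncertainty, arXiv:2403.15703.
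\bibitem{K} H. J. Kushner, Necessary conditions for continuous parameter stochastic optimization problems, SIAM J. Control 10 (1972), 550--565.
\bibitem{LiZ} P. Li, Z. Zhou, Robust Markov decision processes under static model uncertainty, arXiv:2612.16353.
\bibitem{LZ} X. Lin, W. Zhang, A maximum principle for optimal control of discrete-time stochastic systems with multiplicative noise, IEEE Trans. Automat. Control 60 (2015), 1121--1126.
\bibitem{LSV} L. Lov\'asz, J. Spencer, K. Vesztergombi, Discrepancy of set-systems and matrices, European J. Combin. 7 (1986), 151--160.
\bibitem{LM} S. Lovett, R. Meka, Constructive discrepancy minimization by walking on the edges, SIAM J. Comput. 44 (2015), 1573--1582.
\bibitem{MMT} X. Ma, Q. Meng, S. Tang, New general maximum principles for optimal control of stochastic differential equations with random jumps: a random field approach, arXiv:2612.33013.
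\bibitem{MS} S. J. Montgomery-Smith, The distribution of Rademacher sums, Proc. Amer. Math. Soc. 109 (1990), 517--522.
\bibitem{Mo} B. S. Mordukhovich, Variational Analysis and Generalized Differentiation II: Applications, Springer, 2006.
\bibitem{P} S. Peng, A general stochastic maximum principle for optimal control problems, SIAM J. Control Optim. 28 (1990), 966--979.
\bibitem{P2} S. Peng, Maximum principle for stochastic optimal control with non convex control domain, Lecture Notes in Control and Information Sciences 144, Springer, 1990, 724--732.
\bibitem{RW} R. T. Rockafellar, R. J.-B. Wets, Variational Analysis, Springer, 1998.
\bibitem{Sp} J. Spencer, Six standard deviations suffice, Trans. Amer. Math. Soc. 289 (1985), 679--706.
\bibitem{T} E. V. Tamminen, Strong Lagrange duality and the maximum principle for nonlinear discrete time optimal control problems, ESAIM Control Optim. Calc. Var. 25 (2019), article 20.
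\bibitem{UB} M. Udell, S. Boyd, Bounding duality gap for separable problems with linear constraints, arXiv:1410.4158.
\bibitem{V} R. B. Vinter, Minimax optimal control, SIAM J. Control Optim. 44 (2005), 939--968.
\bibitem{WZ} Z. Wu, F. Zhang, Maximum principle for discrete-time stochastic optimal control problem and stochastic game, Math. Control Relat. Fields 12 (2022), 475--493.
\end{thebibliography}
\end{document}
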